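# Quantum state discrimination bounds for finite correlated samples

Claude

*Autonomous unpublished manuscript*

## Abstract

When two quantum states are to be distinguished at a fixed type I error, the optimal type II error is known up to a bounded factor if the sample consists of independent identical copies. Much less is known for interacting systems. We first prove a dimension-free bound, valid for any two states of which the second is invertible, that compares the optimal error with that of an explicit classical problem. We then consider the Gibbs states on $n$ sites of two finite-range, translation-invariant interactions whose dynamics do not commute. We assume that the null hypothesis has exponentially decaying correlations and a bulk limit. This holds for spin chains at every temperature, and in all dimensions at high temperature. The temperature of the alternative is arbitrary. We show that the third-order term of the negative logarithm of the error is $\frac12\log n$. Under a non-lattice condition, which excludes at most countably many temperatures of the alternative, we determine the error up to a factor $1+o(1)$. The quantum correction to the constant term is the derivative of an entropy in a Gaussian bosonic model.

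## 1 Introduction

Suppose that a finite-dimensional quantum system is in one of two known states, $\rho$ (the null hypothesis) or $\sigma$ (the alternative). A test is an operator $0\le T\le I$, whose outcome is read as a decision for $\rho$. The smallest type II error at type I error at most $\varepsilon\in(0,1)$ is
$$\beta_\varepsilon(\rho\|\sigma):=\min\{\operatorname{Tr}\sigma T:\ 0\le T\le I,\ \operatorname{Tr}\rho(I-T)\le\varepsilon\}.$$
We always take $\sigma$ invertible. For a sample of size $n$, with states $\rho_n$ and $\sigma_n$, put $\beta_{n,\varepsilon}:=\beta_\varepsilon(\rho_n\|\sigma_n)$ and
$$S_n:=\operatorname{Tr}\rho_n(\log\rho_n-\log\sigma_n),\qquad V_n:=\operatorname{Tr}\rho_n(\log\rho_n-\log\sigma_n-S_n)^2 .$$
Let $\Phi$ be the standard normal distribution function, and $z:=\Phi^{-1}(\varepsilon)$.

For i.i.d. samples, the quantum Stein lemma [2, 3] says that $-\log\beta_{n,\varepsilon}=S_n+o(n)$. Audenaert, Mosonyi and Verstraete [1, Theorem 3.3] bounded the remainder by explicit multiples of $\sqrt n$. Li [4] and Tomamichel and Hayashi [5] found the coefficient of $\sqrt n$. The next term was obtained by Grootveld and Wilde [7], who matched a converse of Cheng and Liu [6].

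**Theorem 1.1** ([6, 7]). If $\rho_n=\rho^{\otimes n}$, $\sigma_n=\sigma^{\otimes n}$ and $V_1>0$, then
$$-\log\beta_{n,\varepsilon}=S_n+\sqrt{V_n}\,z+\tfrac12\log n+O(1).\tag{1}$$

The proof in [7] uses Schur–Weyl duality, and it does not address the convergence of the remainder. Classical expansions of this kind go back to Strassen [8]. For the symmetric i.i.d. quantum problem, the exact prefactor was found in [9].

Correlated samples have no permutation symmetry in general. Finite-size bounds of order $\sqrt n$ under a factorization property are given in [11]. The most precise result for interacting systems that we know of is due to Datta, Pautrat and Rouzé.

**Theorem 1.2** ([10]). For the Gibbs states on $n$ sites of two finite-range, translation-invariant interactions, both at sufficiently high temperature,
$$-\log\beta_{n,\varepsilon}=S_n+\sqrt{V_n}\,z+o(\sqrt n).$$

Our aim is to remove the independence assumption from the Stein bounds of [1], and at the same time to make the remainder vanish.

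In Section 3 we compare the quantum problem with a classical one, for arbitrary $\rho$ and $\sigma$. The loss is controlled by the time that the evolution $\sigma^{i\xi}$ needs to make $\rho$ nearly orthogonal to itself (Theorem 3.3).

In Section 4 we treat Gibbs states of finite-range, translation-invariant interactions with non-commuting dynamics. We assume exponential clustering and a bulk limit for the null hypothesis only. We prove (1) and, under a non-lattice condition,
$$-\log\beta_{n,\varepsilon}=S_n+\sqrt{V_n}\,z+\frac12\log(2\pi V_n)+\frac{z^2}2+\frac{\kappa_n}{6V_n}(z^2-1)+\Sigma_\mu'(\varepsilon)+o(1)\tag{2}$$
(Theorem 4.5). Here $\kappa_n$ is a third cumulant, and $\Sigma_\mu$ is a function determined by a dynamical two-point correlation. Definitions and background are collected in Section 2.

## 2 Preliminaries

We write $\{X>c\}$ for spectral projections, and $\hat m(\xi):=\int e^{i\xi s}dm(s)$ for Fourier transforms of measures and functions. The values of the positive constants $C,c$ may change from line to line.

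### 2.1 The classical counterpart of a pair of states

Let $\rho=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_j\lambda'_j|f_j\rangle\langle f_j|$. The Nussbaum–Szkoła distributions [12] are
$$p(i,j):=\lambda_i|\langle e_i,f_j\rangle|^2,\qquad q(i,j):=\lambda_j'|\langle e_i,f_j\rangle|^2 .$$
Let $Z:=\log(p/q)$, regarded as a random variable under $p$. For the pair $(\rho_n,\sigma_n)$ it has mean $S_n$ and variance $V_n$, and we put $\kappa_n:=\mathbb E(Z-S_n)^3$. Define
$$F(x):=\operatorname{Tr}(\rho-e^x\sigma)_+,\qquad F_{\rm cl}(x):=\mathbb E(1-e^{x-Z})_+ .$$
Both functions are Lipschitz and decrease from $1$ to $0$. By [1, Proposition 3.2],
$$\beta_\varepsilon(\rho\|\sigma)=\sup_{x\in\mathbb R}e^{-x}\big(1-\varepsilon-F(x)\big),\tag{3}$$
and the same formula with $F_{\rm cl}$ gives $\beta_\varepsilon(p\|q)$.

For a fixed $\delta>0$, let
$$\gamma(\xi):=\big(\operatorname{Tr}\rho^{1/2}\sigma^{i\xi}\rho^{1/2}\sigma^{-i\xi}\big)^{1/2},\qquad \theta:=\Big(\int_0^\delta\xi\,\gamma(\xi)\,d\xi\Big)^{1/2}.\tag{4}$$
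The function $\gamma$ is even, and $0\le\gamma\le\gamma(0)=1$. The Cauchy–Schwarz inequality gives
$$|\mathbb Ee^{-i\xi Z}|=\big|\operatorname{Tr}\rho^{1/2-i\xi}\,\rho^{1/4}\sigma^{i\xi}\rho^{1/4}\big|\le\gamma(\xi).\tag{5}$$

Put $g(s):=(1+e^s)^{-1}$ and $k:=-g'$. Then $k$ is an even probability density, $k\le g$, and $\hat k(\xi)=\pi\xi/\sinh\pi\xi$ has no zeros. The next lemma says that a slowly varying measure with little mass on a half-line has small density at the endpoint.

**Lemma 2.1.** Let $m$ be a finite positive measure on $\mathbb R$ with $|\hat m|\le2\gamma$ on $[-\delta,\delta]$. Then
$$\int k\,dm\le C\theta\Big(\int g\,dm\Big)^{1/2}\le\sqrt2\,C\theta,$$
where $C$ depends only on $\delta$.

*Proof.* Write $\operatorname{sinc}u=(\sin u)/u$. Let $\psi_+$ and $\psi_-$ be the multiples with integral $1$ of
$$\operatorname{sinc}^4\tfrac{\delta s}4+\operatorname{sinc}^4\big(\tfrac{\delta s}4+\tfrac\pi2\big)\qquad\text{and}\qquad -s(s+\ell)\operatorname{sinc}^6\tfrac{\delta(s+\ell/2)}6,$$
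where $\ell$ is so large that the second function has positive integral. Their Fourier transforms are Lipschitz and vanish outside $[-\delta,\delta]$. Moreover, $\psi_+\ge c(1+s^4)^{-1}$, so that $k\le C\psi_+$, while $\psi_-\le C1_{(-\ell,0)}$.

The Fourier transforms of $\psi_+$ and $\psi_-(\cdot+j\ell)$ differ by at most $C(j+1)|\xi|$. Hence their integrals against $m$ differ by at most $C(j+1)\theta^2$. Average over $0\le j<N$ and use $g\ge1/2$ on the negative half-line. With $M:=\int g\,dm$ we obtain
$$\int k\,dm\le C(M/N+N\theta^2).$$
If $M\ge\theta^2$, take $N=\lceil\sqrt M/\theta\rceil$. Otherwise $\int k\,dm\le M\le\theta\sqrt M$. Finally, $M\le\hat m(0)\le2$. ∎

### 2.2 Spin systems

Place a copy of $\mathbb C^d$ at each site of $\mathbb Z^\nu$. Let $\mathcal A$ be the quasi-local algebra, and write $A_{\mathbf x}$ for the translate of $A\in\mathcal A$. Let $H$ and $K$ be finite-range, translation-invariant interactions. They generate dynamics $\alpha^H_t,\alpha^K_t$ on $\mathcal A$, and Hamiltonians $H_\Lambda,K_\Lambda$ on a cube $\Lambda$ with $n$ sites and free boundary conditions. Absorbing the temperatures into the interactions, we set
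$$\rho_n:=e^{-H_\Lambda}/\operatorname{Tr}e^{-H_\Lambda},\qquad\sigma_n:=e^{-K_\Lambda}/\operatorname{Tr}e^{-K_\Lambda},\qquad\langle A\rangle:=\operatorname{Tr}\rho_nA .$$
We use the following conditions.

- **(C1)** Uniformly in $\Lambda$, for $A,B$ supported on $X,Y\subset\Lambda$,
$$|\langle AB\rangle-\langle A\rangle\langle B\rangle|\le C^{|X|+|Y|}\|A\|\|B\|e^{-c\operatorname{dist}(X,Y)}.$$
- **(C2)** There is a state $\omega$ such that, for every local $A$, we have $\langle A_{\mathbf x}\rangle\to\omega(A)$ as $\operatorname{dist}(\mathbf x,\Lambda^c)\to\infty$.
- **(NC)** The groups $\alpha^H$ and $\alpha^K$ do not commute.
- **(NL)** $\alpha^H_\xi\ne\alpha^K_\xi$ for every $\xi\neq0$.

**Remark 2.2.** Conditions (C1) and (C2) concern $H$ alone. They hold at sufficiently high temperature for every $\nu$, and at every temperature for $\nu=1$. In these cases the KMS state is unique [14, Section 6.2.5], which gives (C2). For (C1), see [17] and [15, 16], respectively. The one-dimensional result is stated for $X$ to the left of $Y$. The general case follows by expanding $A$ and $B$ in products of single-site matrix units and cutting the chain at each passage between $X$ and $Y$.

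Condition (NC) holds if $[H_\Lambda,K_\Lambda]$ fails to commute with some observable supported deep inside $\Lambda$. For on-site interactions, (NL) says that the single-copy variable $Z$ is non-lattice.

Under (NC), the pair $(H,sK)$ satisfies (NL) for all but countably many $s>0$. Indeed, if $\alpha^H_\xi=\alpha^K_{s\xi}$, then this automorphism commutes with both groups. So each of $\xi$ and $s\xi$ lies in a fixed proper closed subgroup of $\mathbb R$, and such subgroups are countable.

We need some standard facts from [14, Sections 5.3 and 6.2]. The state $\omega$ in (C2) is a faithful KMS state for $\alpha^H$, and it is KMS, at the same temperature, for no other one-parameter group. The local observables form a core for the generators of both dynamics. If $\omega$ were invariant under $\alpha^K_\xi$, it would also be KMS for $\alpha^K_{-\xi}\alpha^H_t\alpha^K_\xi$. Therefore
$$\text{(NC) implies that $\omega$ is not invariant under the group $\alpha^K$.}\tag{6}$$

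A *field* is a uniformly bounded family of operators $A_{\Lambda,\mathbf x}$, $\mathbf x\in\Lambda$, with the following property: for every $l$ and $r\geq1$, each $A_{\Lambda,\mathbf x}$ is within $C_lr^{-l}$ of an operator supported within distance $r$ of $\mathbf x$. The field has *limit* $A\in\mathcal A$ if $\|A_{\Lambda,\mathbf x}-A_{\mathbf x}\|\to0$ as $\operatorname{dist}(\mathbf x,\Lambda^c)\to\infty$. The translates of a local operator form a field, where translates not supported in $\Lambda$ are replaced by zero. Both Hamiltonians are sums over $\mathbf x$ of fields.

By the Lieb–Robinson bound [18], the evolution for time $t$ of an operator $A$ supported on $X$ changes by at most $C|X|\|A\|e^{C|t|-r}$ when the interaction is restricted to the $r$-neighbourhood of $X$. Hence fields and their limits are preserved by evolution under either Hamiltonian, uniformly for bounded times. They are also preserved by products, by adjoints, and by commutators with the Hamiltonians. Integrating the evolution of a local operator against a weight with Gaussian decay gives a field as well.

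Joint cumulants of operators are defined by the usual sum over partitions, with the factors in each moment kept in their given order.

**Lemma 2.3.** Assume (C1).

1. The joint cumulant of $m$ fields at $\mathbf x_1,\dots,\mathbf x_m$ decays faster than every power of the diameter of these points, uniformly in $\Lambda$. Hence joint cumulants of sums of fields are $O(n)$. Moments of $m$ centred sums are given by Wick's sum over pairings, up to $O(n^{(m-1)/2})$.
2. The joint cumulant of $m$ operators, each equal to $H_\Lambda$ or $K_\Lambda$, is at most $n(Cm)^{Cm}$ in modulus.

*Proof.* Let $r$ be the largest distance between two non-empty groups into which the points can be split. Their diameter is at most $mr$. Replace each operator by an approximation supported in a ball of radius $r^{1/(2\nu)}$. The error decays faster than every power of $r$. For large $r$ the two groups now commute, and their supports have size $O(\sqrt r)$ and distance at least $r/2$. By (C1), every moment factorizes over the two groups up to an exponentially small error. The cumulant is a polynomial in the moments that vanishes under exact factorization. This proves the decay. The statement on moments follows from the moment–cumulant formula.

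In the second case no approximation is needed. The factorization errors are at most $C^me^{-cr}$, and the coefficients of the polynomial have total modulus at most $m^{2m}$. So the cumulant is bounded by $n(Cm)^{Cm}\sum_{r\ge0}(2mr+1)^{\nu m}e^{-cr}$, which has the asserted form. ∎

### 2.3 A Gaussian model

Let $\mu$ be a probability measure on $\mathbb R$. Consider the symmetric Fock space over $L^2(\mu)$, with vacuum $\Omega$ and field operators $Q(f)=\mathsf a(f)+\mathsf a^*(f)$. The operator $Q:=Q(1)$ has no eigenvalues and is standard normal in the vacuum. Let $\Delta$ be the second quantization of multiplication by $e^u$, so that it acts on $m$ particles as multiplication by $e^{u_1+\dots+u_m}$.

For $P:=\{Q>\Phi^{-1}(\varepsilon)\}$, let $P\Delta P$ be the operator on $\operatorname{ran}P$ associated with the closed form $\|\Delta^{1/2}\psi\|^2$. It is taken to be $+\infty$ on the orthogonal complement of the form domain, if that complement is non-zero. By monotone convergence of forms [19], the resolvents of $P\min(\Delta,r)P$ at negative points converge strongly and monotonically to those of $P\Delta P$ as $r\to\infty$. Define
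$$\Sigma_\mu(\varepsilon):=-\big\langle P\Omega,\ \log(P\Delta P)\,P\Omega\big\rangle.\tag{7}$$
We will prove that this spectral integral converges absolutely in the cases we need. Its matrix analogue is minus the relative entropy of $\rho^{1/2}P\rho^{1/2}$ with respect to $\rho$.

## 3 Optimal type II errors for arbitrary states

In this section $\rho$ and $\sigma>0$ are arbitrary, and $C$ depends only on $\delta$. We work with matrix-valued functions of $t>0$, and put
$$\tau(X):=\int_0^\infty\operatorname{Tr}X(t)\,dt,\qquad\|X\|_\tau:=\tau(X^*X)^{1/2}.$$
This is the finite-dimensional form of the trace used by Haagerup [22]. Let
$$a(t):=\rho/t,\qquad b(t):=\log(\sigma/t),\qquad a_L:=\min(a,L)\quad(1\le L\le\infty).$$
Direct integration gives $\tau(\{a>L\})=1/L$ and $\|a_L\|_\tau^2=2L$. For $x\in\mathbb R$, define
$$g_x:=g(b+x),\quad k_x:=k(b+x),\quad G^L_x:=a_L^{1/2}g_xa_L^{1/2},\quad R_x^L:=a_L^{1/2}(I+G_x^L)^{-1}a_L^{1/2}.$$

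**Lemma 3.1.** Let $L<\infty$ and $X=a_L^{1/2}Ya_L^{1/2}$. Then
$$|\tau(e^{i\xi b}X)|\le\sqrt{2L}\,\|Y\|_\tau\,\gamma(\xi).\tag{8}$$
If $Y\ge0$, then also $\tau(k_xX)\le C\theta\sqrt L\,\|Y\|_\tau$ for all $x$.

*Proof.* For $0<\lambda\le\lambda'$,
$$\int_0^\infty\min(\lambda/t,L)\min(\lambda'/t,L)\,dt=L\lambda\Big(2+\log\frac{\lambda'}\lambda\Big)\le2L\sqrt{\lambda\lambda'}.$$
Computing in the eigenbasis of $\rho$, we get $\|a_L^{1/2}e^{i\xi b}a_L^{1/2}\|_\tau^2\le2L\gamma(\xi)^2$. Now (8) follows from the Cauchy–Schwarz inequality.

If $Y\ge0$, then $m_X(B):=\tau(1_B(b)X)$ is a positive measure with Fourier transform $\tau(e^{i\xi b}X)$. Apply Lemma 2.1 to a multiple of its translate by $x$. ∎

The quantity that we can analyse directly is the smoothed difference $D$, together with its truncations $D_L$:
$$D:=k*(F_{\rm cl}-F),\qquad D_L(x):=\tau\big(k_x(R_x^L-a_1)\big).$$
The formula for $k*F$ in the next proof is a form of Frenkel's integral representation of the relative entropy [20]; see [21] for related identities.

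**Proposition 3.2.** We have $D=D_\infty$ and $|D_1|\le C\theta$. Moreover,
$$0\le D-D_L\le C\theta L^{-1/2},\qquad L=1,2,4,8,\dots\tag{9}$$

*Proof.* Note that $G_x^\infty(t)=\rho^{1/2}(t+e^x\sigma)^{-1}\rho^{1/2}$. By Sylvester's law of inertia, it has as many eigenvalues above $r>0$ as $\rho-re^x\sigma$ has above $rt$. Hence
$$\tau(\{G^\infty_x>r\})=F(x+\log r)/r .$$
Also, $G_x^\infty$ decreases in $x$, and $\partial_x\operatorname{Tr}\log(I+G_x^L)=-\operatorname{Tr}k_xR_x^L$. For $x<x'$, Tonelli's theorem and an integration by parts give
$$\begin{aligned}\int_x^{x'}\tau(k_sR_s^\infty)\,ds&=\tau\big(\log(I+G_x^\infty)-\log(I+G_{x'}^\infty)\big)\\&=\int g(u)\big(F(x+u)-F(x'+u)\big)\,du=\int_x^{x'}(1-k*F)(s)\,ds .\end{aligned}$$
By continuity, $\tau(k_xR_x^\infty)=1-k*F(x)$. On the other hand, expanding in the two eigenbases and substituting $t=\lambda_ie^{-u}$ gives
$$\tau(k_xa_1)=\mathbb E\int k(x-Z+u)\min(1,e^{-u})\,du=1-k*F_{\rm cl}(x).$$
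Thus $D=D_\infty$.

Next, for $L<\infty$,
$$a_L-R_x^L=a_L^{1/2}Y_xa_L^{1/2},\qquad Y_x:=G_x^L(I+G_x^L)^{-1},\qquad0\le Y_x\le a_L.\tag{10}$$
With $L=1$, Lemma 3.1 gives $|D_1|\le C\theta$.

To prove (9), fix $x$ and let $X:=R_x^{2L}-R_x^L$. The operator $g_x$ is invertible, and
$$g_x^{1/2}R_x^Lg_x^{1/2}=I-\big(I+g_x^{1/2}a_Lg_x^{1/2}\big)^{-1}.$$
It follows that $0\le g_x^{1/2}Xg_x^{1/2}\le I$. It also follows that, for each $t$, the rank of $X$ is at most that of $a_{2L}-a_L$, which is the rank of $\{a>L\}$. In particular,
$$\tau(g_xX)\le1/L .$$
Since $0\le X\le a_{2L}$, we can write $X=a_{2L}^{1/2}Ya_{2L}^{1/2}$, where $0\le Y\le I$ has the same rank as $X$. Then $\|Y\|_\tau\le L^{-1/2}$, and (8) gives $|\hat m_X|\le2\gamma$, independently of $L$. Lemma 2.1 yields
$$0\le D_{2L}(x)-D_L(x)=\tau(k_xX)\le C\theta\,\tau(g_xX)^{1/2}\le C\theta L^{-1/2}.$$
Sum over $L,2L,4L,\dots$ and use monotone convergence. ∎

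**Theorem 3.3.** For every $\delta>0$ there is a constant $C_\delta$ with the following property. For all states $\rho$ and $\sigma>0$, in any finite dimension, and with $\theta$ as in (4),
$$\sup_x|F(x)-F_{\rm cl}(x)|\le C_\delta\theta .$$
Consequently, whenever $C_\delta\theta<\varepsilon<1-C_\delta\theta$,
$$\beta_{\varepsilon+C_\delta\theta}(p\|q)\le\beta_\varepsilon(\rho\|\sigma)\le\beta_{\varepsilon-C_\delta\theta}(p\|q).\tag{11}$$

*Proof.* By (5) and Lemma 2.1, almost everywhere
$$|F_{\rm cl}'(x)|=\mathbb E\,e^{x-Z}1_{Z>x}\le4\,\mathbb E\,k(Z-x)\le C\theta .$$
Let $|F-F_{\rm cl}|$ attain its maximum $M$ at $x_0$. We may assume that $M$ exceeds a large multiple of $\theta$. Since $F$ is monotone, $F-F_{\rm cl}$ keeps its sign and has modulus at least $M-C\theta$ on one of the intervals $[x_0-4,x_0]$ and $[x_0,x_0+4]$. As $\int_{-2}^2k>3/4$, at the midpoint of that interval
$$|D|\ge\tfrac34(M-C\theta)-\tfrac14M .$$
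Proposition 3.2 gives $|D|\le C\theta$, so $M\le C_\delta\theta$. Now (11) follows from (3). ∎

**Remark 3.4.** The function $\gamma$ is multiplicative under tensor products, and
$$\gamma(\xi)^2=1-\tfrac12\xi^2\|[\log\sigma,\rho^{1/2}]\|_2^2+O(\xi^4).$$
For $n$ copies of a non-commuting pair and a small fixed $\delta$, we therefore have $\theta=O(n^{-1/2})$. In this case (11) reduces Theorem 1.1 to its classical version.

## 4 Optimal type II errors for Gibbs states

We now assume (C1), (C2) and (NC). We apply the preceding notation to $\rho=\rho_n$ and $\sigma=\sigma_n$, and put
$$W:=K_\Lambda-H_\Lambda-\langle K_\Lambda-H_\Lambda\rangle,\qquad W(t):=\rho^{it}W\rho^{-it}.$$
Then $V_n=\langle W^2\rangle$. On the space of matrices with the Hilbert–Schmidt inner product, define
$$\Omega_n:=\rho^{1/2},\qquad\Delta_nX:=\rho X\rho^{-1},\qquad\mathsf ZX:=X\log\rho-(\log\sigma)X .$$
The spectral distribution of $\mathsf Z$ in $\Omega_n$ is the law of $Z$.

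**Lemma 4.1.**

1. There is a $\delta>0$ such that $\gamma(\xi)\le C_l(1+\sqrt n|\xi|)^{-l}$ for $|\xi|\le\delta$ and every $l$. Moreover, $\int_{-T}^T\gamma^{1/2}=O(n^{-1/2})$ for every fixed $T$.
2. We have $V_n/n\to v>0$. There is a probability measure $\mu$ with
$$\hat\mu(t)=\lim_n\frac{\langle WW(t)\rangle}{V_n}=\frac1v\sum_{\mathbf x\in\mathbb Z^\nu}\Big(\omega\big(w\,\alpha^H_{-t}(w_{\mathbf x})\big)-\omega(w)^2\Big),\tag{12}$$
where $w$ is the local energy density of $K-H$. It satisfies $\int e^ud\mu(u)\le1$ and is not the point mass at $0$.

*Proof.* Fix $\xi_0\in\mathbb R$. There is a local self-adjoint $O$ such that $f(\xi):=\omega(\alpha_\xi^K(O))$ has $f'(\xi_0)\ne0$. Otherwise, by the core property, $\omega\circ\alpha^K_{\xi_0}$ would be $\alpha^K$-invariant, contrary to (6).

Let $O_\Lambda$ be the sum of the translates of $O$, and put
$$\rho_\xi:=\sigma^{i\xi}\rho\sigma^{-i\xi},\qquad f_n(\xi):=n^{-1}\operatorname{Tr}\rho_\xi O_\Lambda .$$
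By (C2), $f_n'\to f'$, and the $f_n''$ are uniformly bounded. Hence $|f_n'|\ge c$ on a fixed neighbourhood of $\xi_0$ for large $n$. By Lemma 2.3, the central moments of order $2l$ of $O_\Lambda$ in $\rho_\xi$ are $O(n^l)$, uniformly for bounded $\xi$.

Let $\Pi$ be the spectral projection of $O_\Lambda$ onto the points closer to $nf_n(0)$ than to $nf_n(\xi)$. By the Cauchy–Schwarz and Markov inequalities,
$$\gamma(\xi)^2\le\sqrt{\operatorname{Tr}\rho(I-\Pi)}+\sqrt{\operatorname{Tr}\rho_\xi\Pi}\le C_l\big(1+\sqrt n\,|f_n(\xi)-f_n(0)|\big)^{-l}.$$
The choice $\xi_0=0$ gives the first bound. The second follows by the change of variable $\xi\mapsto f_n(\xi)$ near each $\xi_0$ and the compactness of $[-T,T]$.

For the second part, (C2) and Lemma 2.3 show that $n^{-1}\langle WW(t)\rangle$ converges to the series in (12). Take $O$ as above for $\xi_0=0$. Since $H_\Lambda$ commutes with $\rho$,
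$$cn\le|\langle[W,O_\Lambda]\rangle|\le2\,\|[W,\rho^{1/2}]\|_2\,\|(O_\Lambda-\langle O_\Lambda\rangle)\rho^{1/2}\|_2 .$$
Thus $\|[W,\rho^{1/2}]\|_2^2\ge cn$, which implies $v>0$.

Let $\mu_n$ be the spectral measure of $\log\Delta_n$ in the unit vector $W\Omega_n/\sqrt{V_n}$. Its Fourier transform is $\langle WW(t)\rangle/V_n$. Its second moment is bounded, since $[H_\Lambda,W]$ is a centred sum of a field. So $\mu_n$ converges weakly to a probability measure $\mu$. Finally,
$$\int e^ud\mu_n=1,\qquad\int e^{u/2}d\mu_n=1-\frac{\|[W,\rho^{1/2}]\|_2^2}{2V_n}\le1-c .$$
Fatou's lemma gives the remaining assertions. ∎

From now on we fix this $\delta$ and put
$$h:=V_n^{-1/2},\qquad Q_n:=h(\mathsf Z-S_n).$$
Then $h$ is of order $n^{-1/2}$, and $\theta=O(h)$.

A *word* $\mathsf U$ is a finite product of operators $\Delta^{it}$ and $e^{i\eta Q}$ in the Gaussian model of $\mu$. We write $\mathsf U_n$ for the same product formed with $\Delta_n$ and $Q_n$. The first part of the next lemma is a version of the central limit theorem of Goderis, Verbeure and Vets [23].

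**Lemma 4.2.** For every word $\mathsf U$:

1. $\langle\Omega_n,\mathsf U_n\Omega_n\rangle\to\langle\Omega,\mathsf U\Omega\rangle$.
2. If (NL) holds and $\xi_n\to\xi\ne0$, then $\langle\Omega_n,e^{-i\xi_n\mathsf Z}\mathsf U_n\Omega_n\rangle\to0$.

*Proof.* We have $\Delta_n^{it}Q_n\Delta_n^{-it}=h(W(t)-\log\Delta_n)$, where $W(t)$ acts by left multiplication. In the expectation of a product of $m$ such operators, commute each $\log\Delta_n$ to the right, where it annihilates $\Omega_n$. The commutators are centred sums of fields. A term that contained $\log\Delta_n$ has fewer than $m$ such sums, so it is $O(h)$ by Lemma 2.3. The remaining term converges to Wick's sum with covariance $\hat\mu(t'-t)$. This is the corresponding moment in the Gaussian model.

To pass to words, replace the exponentials by Taylor polynomials, one at a time from the right. On a vector $\psi_n$ the error is at most $|\eta|^m\|Q_n^m\psi_n\|/m!$. By the convergence of moments, this tends to $|\eta|^m\|Q^m\psi\|/m!$ for a finite-particle vector $\psi$, and the latter tends to zero as $m\to\infty$. This proves the first assertion.

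Up to a phase, the expression in the second assertion is $\langle U\rangle$, where $U$ is a product of imaginary powers of $\sigma$ and $\rho$ with total exponent zero. Its first factor is $\sigma^{i\xi_n}$, and the exponents of all other powers of $\sigma$ are $O(h)$. For local $A$, the field $U^*A_{\mathbf x}U$ therefore has limit $A':=\alpha^H_{-\xi}\alpha^K_\xi(A)$. By (NL) we can choose $A$ with $A'\neq A$.

Since $\omega$ is faithful, there are a local $B^0$ and a Gaussian density $\chi$ such that $B:=\int\chi(t)\alpha_t^H(B^0)\,dt$ satisfies $\omega(A'B)\ne\omega(AB)$. Let $B_{\Lambda,\mathbf x}$ be the corresponding field, formed with the finite-volume dynamics. Then $\check B_{\Lambda,\mathbf x}:=\rho^{-1}B_{\Lambda,\mathbf x}\rho$ is also a field, because it is given by the same integral with weight $\chi(t+i)$. Cyclicity of the trace gives
$$\big\langle U\,(U^*A_{\mathbf x}U)B_{\Lambda,\mathbf x}\big\rangle=\big\langle\check B_{\Lambda,\mathbf x}A_{\mathbf x}\,U\big\rangle,\qquad\langle\check B_{\Lambda,\mathbf x}A_{\mathbf x}\rangle=\langle A_{\mathbf x}B_{\Lambda,\mathbf x}\rangle .$$
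Average the first identity over $\mathbf x$. Averages of fields have variance $O(1/n)$, so by the Cauchy–Schwarz inequality they may be replaced by their means. We obtain
$$\langle U\rangle\,\omega(A'B)=\omega(AB)\,\langle U\rangle+o(1).$$
Hence $\langle U\rangle\to0$. ∎

We next deal with the classical variable $Z$, using the method of cumulants (cf. [24]).

**Lemma 4.3.** Uniformly in $y\in\mathbb R$,
$$\mathbb P\big(h(Z-S_n)\le y\big)=\Phi(y)-h\frac{\kappa_n}{6V_n}(y^2-1)\Phi'(y)+O(h),$$
and $\kappa_n/V_n$ is bounded. Under (NL), the remainder is $o(h)$.

*Proof.* Up to a factor exponential in $s$, we have $\mathbb Ee^{sZ}=\langle e^{-sH_\Lambda}e^{sK_\Lambda}\rangle$. By Lemma 2.3, the cumulants $c_m$ of $h(Z-S_n)$ satisfy $|c_m|\le nh^m(Cm)^{Cm}$. In particular $c_3=h\kappa_n/V_n=O(h)$.

Let $N$ be an even integer of order $n^c$, and put
$$E(\eta):=\exp\sum_{m=2}^Nc_m(i\eta)^m/m! .$$
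If $c$ is small enough, then on the complex disc $|\eta|\le\sqrt N$ the terms with $m\ge3$ sum to $o(1)$, and those with $m\ge4$ sum to $o(h)|\eta|^4$. By Cauchy's estimate, the $m$-th Taylor coefficient of $E$ is at most $Ce^{N/2}N^{-m/2}$ in modulus.

The characteristic function $\chi_n$ of $h(Z-S_n)$ has the same Taylor coefficients up to order $N$. Its Taylor remainder of order $N$ is bounded by the modulus of the $N$-th term. For real $|\eta|\le\sqrt N/e$, it follows that
$$\Big|\chi_n(\eta)-e^{-\eta^2/2}\big(1+c_3(i\eta)^3/6\big)\Big|\le o(h)(\eta^4+\eta^6)e^{-\eta^2/2}+Ce^{-N/2}|\eta| .$$
For $\sqrt N/e\le|\eta|\le\delta/h$, the function $\chi_n$ is smaller than every power of $h$, by (5) and Lemma 4.1.

Esseen's inequality [25, Section XVI.3] bounds the remainder in the lemma by $Ch/T$ plus the integral, over $|\eta|\le T/h$, of the left-hand side above divided by $|\eta|$. Taking $T=\delta$ gives $O(h)$.

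Under (NL), Lemma 4.2 shows that $\mathbb Ee^{i\xi Z}\to0$ uniformly on $\delta\le|\xi|\le T$. By (5), the integral of its modulus over this set is at most $o(1)\int_{-T}^T\gamma^{1/2}=o(h)$. So $T$ can be taken arbitrarily large. ∎

The quantum correction comes from the following limit.

**Proposition 4.4.** Assume also (NL). Then (7) converges absolutely, $\Sigma_\mu$ is continuously differentiable on $(0,1)$, and, locally uniformly in $y$,
$$h^{-1}D(S_n+y/h)\longrightarrow-\Phi'(y)\,\Sigma_\mu'(\Phi(y)).$$

*Proof.* Throughout, $x=S_n+y/h$ and $x'=S_n+y'/h$, with $y,y'$ bounded. Until the last step, $L$ is a fixed power of $2$ whenever $n\to\infty$.

*Step 1: passage to the Gaussian model.* Write $\psi_n\to\psi$ if there are linear combinations $\mathsf U$ of words that make both $\|\psi-\mathsf U\Omega\|$ and $\limsup_n\|\psi_n-\mathsf U_n\Omega_n\|$ arbitrarily small. By Lemma 4.2, inner products of convergent sequences converge, and
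$$\langle\Omega_n,e^{-i\xi_n\mathsf Z}\psi_n\rangle\to0\qquad\text{if }\xi_n\to\xi\neq0.\tag{13}$$
Say that uniformly bounded operators $X_n$ converge to $X$ if $X_n\psi_n\to X\psi$ whenever $\psi_n\to\psi$. This notion is preserved by sums, products and continuous functions of self-adjoint operators.

Words converge, so the spectral measures of $Q_n$ and $\log\Delta_n$ in $\psi_n$ converge weakly. Approximation by bounded trigonometric polynomials then shows that, for $s>0$ and $y_n\to y$,
$$\min(\Delta_n/s,L)\to A_s:=\min(\Delta/s,L),\qquad g\big((y_n-Q_n)/h-\log s\big)\to P:=\{Q>y\}.\tag{14}$$
The second limit uses the fact that $Q$ has no eigenvalues.

To a matrix function $X(t)$ associate the operators
$$\widetilde X(s):\ B\mapsto\sum_iX(s\lambda_i)\,B\,|e_i\rangle\langle e_i| .$$
The map $X\mapsto\widetilde X(s)$ is a $*$-homomorphism, with $\tilde a(s)=\Delta_n/s$ and $\tilde b(s)=-\mathsf Z-\log s$. Thus (14) describes the limits of $\tilde a_L(s)$ and $\tilde g_x(s)$. For integrable $X$, the substitution $t=s\lambda_i$ gives
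$$\int_0^\infty\langle\Omega_n,\widetilde X(s)\Omega_n\rangle\,ds=\tau(X),\qquad\int_T^\infty\langle\Omega_n,\widetilde X(s)\Omega_n\rangle\,ds=\tau(\Pi_TX),\tag{15}$$
where $\Pi_T:=\{a<1/T\}$. For $T\ge1$ and any contraction-valued $U$,
$$\|\Pi_Ta_L^{1/2}Ua_L^{1/2}\|_\tau^2\le\|\Pi_Ta\|_\tau\|a_L\|_\tau=(2L/T)^{1/2}.\tag{16}$$

*Step 2: convergence of a primitive.* Let
$$J_L(x):=\tau\big(\log(I+G_x^L)-a_1^{1/2}g_xa_1^{1/2}\big).$$
The integrand is bounded and is $O(t^{-2})$ at infinity, and $J_L'=-D_L$. Since $\operatorname{Tr}\log(I+G_x^L)=\operatorname{Tr}\log(I+g_x^{1/2}a_Lg_x^{1/2})$ increases with $L$,
$$J_L\ge J_1\ge-\tfrac12\|a_1\|_\tau^2=-1 .$$

Express $J_L$ by (15). For $s>1$ the integrand is non-positive. Its integral over $s>T\geq 1$ is at most $\frac12\|\Pi_TG_x^L\|_\tau^2$ in modulus, which by (16) tends to zero as $T\to\infty$, uniformly in $n$. Put $\varepsilon=\Phi(y)$. By (14),
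$$J_L(x)\to\Sigma^L(\varepsilon):=\int_0^\infty\Big[\big\langle\Omega,\log(I+A_s^{1/2}PA_s^{1/2})\Omega\big\rangle-(1-\varepsilon)\min(1,1/s)\Big]ds\ \ge-1 .$$

By Jensen's inequality, the first term in the bracket lies between $0$ and $\log(1+(1-\varepsilon)/s)$. For $s\ge1/L$ we have $A_s\Omega=\Omega/s$, and that term equals
$$\big\langle P\Omega,\ \ell_s\big(P\min(\Delta,sL)P\big)P\Omega\big\rangle,\qquad\ell_s(\lambda):=\frac{\log(1+\lambda/s)}\lambda=\int_0^1\frac{du}{s+u\lambda}.$$
As $L\to\infty$, it decreases to $\langle P\Omega,\ell_s(P\Delta P)P\Omega\rangle$.

Use dominated convergence on $s<1$ and monotone convergence on $s>1$. Both limiting integrals are finite, because $\Sigma^L\ge-1$. Since $0\le\ell_s\le1/s$, Fubini's theorem applies to each. Finally,
$$\int_0^\infty\big[\ell_s(\lambda)-\min(1,1/s)\big]ds=-\log\lambda .$$
Hence (7) converges absolutely, and
$$\lim_{L\to\infty}\Sigma^L(\varepsilon)=\Sigma_\mu(\varepsilon)\le-(1-\varepsilon)\log(1-\varepsilon),\tag{17}$$
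where the inequality comes from the Jensen bound.

*Step 3: slow variation.* By (10),
$$D_L(x)=\tau\big(k_x(a_L-a_1)\big)-\tau\big(k_xa_L^{1/2}Y_xa_L^{1/2}\big).$$
Both terms have the form $\tau(k_xX)$, with $X=a_L^{1/2}Ya_L^{1/2}$, $0\le Y\le I$ and $\|Y\|_\tau\le\sqrt{2L}$. For either of them,
$$\hat m_X(\xi)=\int_0^\infty s^{-i\xi}\langle\Omega_n,e^{-i\xi\mathsf Z}\widetilde X(s)\Omega_n\rangle\,ds .$$
Along any subsequence on which $y$ converges and $\xi$ has a non-zero limit, the bounded integrand tends to zero by (13) and (14). The tails are uniformly small by (15) and (16). So $\hat m_X\to0$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$. Together with (8) and Lemma 4.1, this gives
$$\int_{\delta\le|\xi|\le T}|\hat m_X|=o(h),\qquad\int_{-\delta}^\delta|\hat m_X|=O(h),\qquad\int_{-\delta}^\delta|\xi\,\hat m_X|=O(h^2).$$

Put $r_X(x):=\frac1{2\pi}\int_{-\delta}^\delta e^{i\xi x}\hat m_X(\xi)\,d\xi$. If $\psi$ is integrable and $\hat\psi$ is Lipschitz with compact support, the last three estimates give
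$$\int\psi(s+x)\,dm_X(s)=\hat\psi(0)\,r_X(x)+o(h).$$
For any $\epsilon'>0$ there is such a $\psi$ with $|k-\psi|\le\epsilon'\psi_+$, by approximation in the Schwartz space; here $\psi_+$ is the function from Lemma 2.1. Since $m_X$ is positive, we conclude that $\tau(k_xX)=r_X(x)+o(h)$.

For fixed $X$ we have $|r_X(x)-r_X(x')|\le C_Lh|y-y'|$. It remains to control the dependence of $Y_x$ on $x$. For $x<x'$, the resolvent identity and Lemma 3.1 give
$$\|Y_x-Y_{x'}\|_\tau^2\le\|G^L_x-G^L_{x'}\|_\tau^2\le\tau\big(a_L^2(g_x-g_{x'})^2\big)\le\int_x^{x'}\tau(k_sa_L^2)\,ds\le C_L|y-y'| .$$
Using (8) once more, we arrive at
$$h^{-1}|D_L(x)-D_L(x')|\le C_L|y-y'|^{1/2}+o(1).\tag{18}$$

*Step 4: conclusion.* By Proposition 3.2 and (18), the functions $y\mapsto h^{-1}D(S_n+y/h)$ are uniformly bounded and asymptotically equicontinuous on compact sets. Every subsequence thus has a further subsequence converging locally uniformly to a continuous function. By (9) and Step 2, the integral of such a limit from $y$ to $y'$ is $\Sigma_\mu(\Phi(y))-\Sigma_\mu(\Phi(y'))$. This identifies the limit and shows that $\Sigma_\mu$ is continuously differentiable. ∎

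**Theorem 4.5.** Let $H$ and $K$ be finite-range, translation-invariant interactions on $\mathbb Z^\nu$ that satisfy (C1), (C2) and (NC). The following statements hold uniformly for $\varepsilon$ in compact subsets of $(0,1)$, with $z=\Phi^{-1}(\varepsilon)$.

1. We have
$$-\log\beta_{n,\varepsilon}=S_n+\sqrt{V_n}\,z+\tfrac12\log n+O(1).$$
2. If (NL) also holds, then, with $\mu$ given by (12) and $\Sigma_\mu$ by (7),
$$\beta_{n,\varepsilon}=\frac{1+o(1)}{\sqrt{2\pi V_n}}\exp\Big(-S_n-\sqrt{V_n}\,z-\frac{z^2}2-\frac{\kappa_n}{6V_n}(z^2-1)-\Sigma'_\mu(\varepsilon)\Big).$$

*Proof.* Put $x_n:=S_n+z/h$ and $u_n(s):=h^{-1}\big(1-\varepsilon-F(x_n+s)\big)$. The function $u_n$ is increasing, and (3) becomes
$$\beta_{n,\varepsilon}=he^{-x_n}\sup_se^{-s}u_n(s).\tag{19}$$
We have $F_{\rm cl}(x)=\int_0^\infty e^{-r}\,\mathbb P(Z>x+r)\,dr$. Theorem 3.3 and Lemma 4.3 therefore give
$$u_n(s)=h^{-1}\big(\Phi(z+hs)-\Phi(z)\big)+O(1),$$
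uniformly in $s$. Thus $|u_n(s)|\le C(1+|s|)$. Also, there is a fixed $s_0$ such that $u_n(-s_0)\le0$ and $u_n(s_0)\ge1$ for large $n$. The supremum in (19) is then bounded above and away from zero, and it is attained in a fixed compact interval. This proves the first statement.

Now assume (NL), and put
$$s_n:=\frac{\kappa_n}{6V_n}(z^2-1)+\Sigma_\mu'(\varepsilon).$$
Since $k*F=k*F_{\rm cl}-D$, Lemma 4.3 and Proposition 4.4 give, for each fixed $s$,
$$k*u_n(s)=\Phi'(z)(s+1-s_n)+o(1).$$
To obtain uniformity, let $\varepsilon$ vary with $n$ in a compact set. By Helly's theorem, every subsequence has a further subsequence along which $z$ converges, $s_n\to s_*$, and $u_n$ converges pointwise to an increasing function $u$.

By dominated convergence, the function $u(s)-\Phi'(z)(s+1-s_*)$ has zero convolution with $k$. It is a tempered distribution and $\hat k$ has no zeros, so it vanishes almost everywhere. By monotonicity it vanishes everywhere, and $u_n\to u$ locally uniformly. The supremum in (19) therefore tends to
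$$\Phi'(z)\max_se^{-s}(s+1-s_*)=\Phi'(z)e^{-s_*}.$$
This proves the second statement. ∎

The same computation with $F_{\rm cl}$ in place of $F$ shows that, under (NL),
$$\beta_{n,\varepsilon}/\beta_\varepsilon(p\|q)\longrightarrow e^{-\Sigma_\mu'(\varepsilon)}.\tag{20}$$
We finish by showing that this factor is never identically $1$.

**Proposition 4.6.** Under (C1), (C2), (NC) and (NL),
$$0<\Sigma_\mu(\varepsilon)\le-(1-\varepsilon)\log(1-\varepsilon),\qquad\varepsilon\in(0,1).$$
In particular, $\Sigma_\mu'$ takes both signs.

*Proof.* The upper bound is (17). For the lower bound, let $\zeta(u):=e^{u/2}$. By Lemma 4.1, $\|\zeta\|\le1$ in $L^2(\mu)$. The Hermite expansion $P\Omega=\sum_mt_m1^{\otimes m}$ gives $\Delta^{1/2}P\Omega=\sum_mt_m\zeta^{\otimes m}$. Since $\log\lambda\le\lambda-1$,
$$\Sigma_\mu(\varepsilon)\ge\|P\Omega\|^2-\|\Delta^{1/2}P\Omega\|^2\ge0 .$$
Suppose that $\Sigma_\mu(\varepsilon)=0$. Then $\|\zeta\|=1$, and $P\Omega$ is an eigenvector of $P\Delta P$ with eigenvalue $1$. Hence
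$$\langle\Delta^{1/2}\psi,\Delta^{1/2}P\Omega\rangle=\langle\psi,P\Omega\rangle\qquad\text{for all }\psi\in\operatorname{ran}P\cap\operatorname{dom}\Delta^{1/2}.\tag{21}$$
As $\mu$ is not the point mass at $0$, the function $\zeta$ is not constant. Choose a bounded real $f$ with $\int f\,d\mu=0$ and $\int f\zeta^2d\mu=-1$.

Identify the Fock space with the $L^2$ space of the Gaussian variables $Q(f')$, where $f'$ ranges over the real functions in $L^2(\mu)$. Let
$$\psi:=1_{(z,z+1)}(Q)\,e^{Q(f)-\|f\|^2/2}=e^{\mathsf a^*(f)}1_{(z,z+1)}(Q)\Omega .$$
Then $\psi\in\operatorname{ran}P$ and $\langle\psi,P\Omega\rangle>0$. Apply $\Delta^{1/2}$ in each particle sector and use the Cameron–Martin formula. This gives the square-integrable function
$$\Delta^{1/2}\psi=e^{\mathsf a^*(\zeta f)}1_{(z,z+1)}(Q(\zeta))\Omega=1_{(z-1,z)}(Q(\zeta))\,e^{Q(\zeta f)-\|\zeta f\|^2/2}.$$
It is orthogonal to $\Delta^{1/2}P\Omega=1_{(z,\infty)}(Q(\zeta))$, which contradicts (21).

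The last assertion follows because $\Sigma_\mu$ is positive and tends to zero at both endpoints. ∎

## 5 Closing remarks

Theorem 4.5 replaces the remainder of order $\sqrt n$ in the Stein bounds of [1] by explicit terms, and it does so for dependent samples. For spin chains, its first part needs only (NC), and its second part holds for all but countably many temperatures of the alternative. Compared with Theorem 1.2, the remainder drops from $o(\sqrt n)$ to $O(1)$, or to $o(1)$ under (NL). In addition, the alternative may lie at or below a critical temperature. On-site interactions give the case of independent copies of faithful states.

The comparisons with the Nussbaum–Szkoła distributions in [6, 12, 13] involve multiplicative losses and do not depend on the pair of states. The loss in (11) is an additive change of $\varepsilon$, and it depends on the pair through $\gamma$. For the Gibbs states considered here it is $O(n^{-1/2})$, which is the accuracy needed for the third-order term. By (20) and Proposition 4.6, the classical problem gives the wrong constant: under (NL), its error is asymptotically larger than the quantum one for some $\varepsilon$ and smaller for others.

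Some questions are not settled here. Our proof gives no rate for the $o(1)$ in (2), and it does not identify the bounded term when (NL) fails. Commuting dynamics are excluded, because the argument relies on the decay of $\gamma$. We have also not treated exponentially small type I errors, which are the subject of the Hoeffding bound in [1, Theorem 3.3].
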